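# The Limit of Simultaneous Optimality in Visual Search with an Exponential Cost of Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vaidhiyan, Arun and Sundaresan showed that one policy for oddball search asymptotically minimizes every moment of the delay $\tau$ under every hypothesis. We determine how far this extends to the cost $E[e^{s\tau}]$, measured by its growth exponent as the error probability vanishes. For $W\ge6$ locations we find an explicit critical rate $s_c$ of order $1/W$. Under two conditions on the image pair, a policy that is optimal under all hypotheses exists if and only if $s\le s_c$. The conditions hold for symmetric pairs and, when $W$ is large, for any two distinct positive vectors of Poisson firing rates. Without these conditions, for small fixed $s$ and large $W$, we find exactly how many hypotheses one policy can treat optimally. This number stays bounded as $W$ grows. In the same regime the minimax exponent grows linearly in $W$, although each hypothesis alone admits an exponent below one.**

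## I. Introduction

In the experiment of Sripati and Olson [1], a subject sees six images, all alike but one, and must find the odd one quickly. Vaidhiyan, Arun and Sundaresan [2] treated this task as an active sequential hypothesis testing (ASHT) problem. With $W$ locations and two images there are $2W$ hypotheses. By [2, Th. 2.5], when errors of order $1/L$ are allowed, Chernoff's *Procedure A* attains the optimal value $E_i[\tau^m]\sim(\log L/D_i)^m$ for every $m\ge1$ and every hypothesis $H_i$. Here $D_i$ is their neuronal metric. Under a polynomial cost of delay, then, the searcher never has to favor one hypothesis over another.

We ask whether this remains true for the cost $e^{s\tau}$, allowing any policy. The obstacle turns out to be the rare event that every location looks like a distractor. A policy tuned to one hypothesis protects itself by returning often to the location it favors. It cannot do this for many locations at once.

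*a) Prior Work:* Simultaneous optimality of the mean delay goes back to Chernoff [3]. It was extended in [4], [5], and to switching costs in [6]. Peng and Cheng [7] give recent second-order results for the mean. Poor [8] studied exponential delay penalties in change detection without control.

Conflicts between hypotheses are known for other criteria, such as individual error exponents [9] and fixed-budget bandit identification [10]. The closest methods come from fixed-horizon problems [5], [11]–[14]. In particular, Vijayan [14] describes the minimax error exponent by a differential game. To our knowledge, none of these works decides when simultaneous optimality holds for an exponential cost of delay.

*b) Our contribution:* We measure a policy by the exponent $\rho_i$ in $E_i[e^{s\tau}]\approx L^{\rho_i}$. Let $f_1,f_2$ be the observation densities of the two images, and put $c(x)=-\log\int f_1^xf_2^{1-x}$. Label the images so that $c(1/W)\le c(1-1/W)$. For $W\ge6$, under the moment assumption of [2], we prove the following.

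1. There is an explicit rate $s_c\sim\min\{D(f_1\|f_2),D(f_2\|f_1)\}/W$ such that no policy is optimal under all hypotheses when $s_c<s<Wc(1/W)$. Under conditions (A) and (B) of Section III, such a policy exists precisely when $s\le s_c$ (Theorem 3.6).
2. For $s_c\le s\le Wc(1/W)$, the minimax exponent is $s/c(1/W)-1$ (Theorem 3.3).
3. For fixed $s<\min\{c(1/4),c(3/4)\}$ and large $W$, we identify the sets of hypotheses under which a single policy can be optimal. They have at most $(D(f_1\|f_2)+D(f_2\|f_1))/s$ members (Theorem 3.2).

Several of our tools adapt earlier ideas. Bounding the delay through a law outside the hypotheses goes back to Hoeffding [15], and adaptive choices of that law appear in [13], [16]. Our stopping rule is in the spirit of Lorden's [17]. Our main control rule is a form of Blackwell approachability, related to the rules in [12], [14]. The rule in Proposition 3.5 resembles that of [18].

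*c) Organization:* Section II proves a lower bound and two achievability results for general ASHT problems. Section III applies them to visual search and ends with Poisson and Gaussian observations.

## II. The ASHT Problem

### A. Basic Notation

There are $M$ hypotheses and finitely many actions. Under $H_j$, action $a$ produces an observation with density $q_j^a$ with respect to $\mu$, independently of the past. A policy chooses actions $A_t$, observes $X_t$, stops at time $\tau$, and declares $d$. It may randomize.

Write $q_j(n)=\prod_{t\le n}q_j^{A_t}(X_t)$, and let $q_{(2)}(n)$ be the second largest of these $M$ numbers. Under a deterministic control rule they are functions of $X_1,\dots,X_n$, and we integrate them against $\mu^{\otimes n}$. Let $e_j$ be the $j$th unit vector. For a probability vector $p$ on the hypotheses, put

$$C_a(p)=-\log\int\prod_j(q_j^a)^{p_j}\,d\mu .$$

### B. Assumptions

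The following are in force throughout.

(I) The densities are positive, and $\log(q_i^a/q_j^a)$ has a finite second moment under $q_i^a$ for all $i,j,a$.

(II) For all $i\ne j$, some action has different laws under $H_i$ and $H_j$.

### C. Performance Criterion

A family $\pi=(\pi(L))$ of policies is *valid* if $P_j(\tau<\infty,\ d=j)\ge1-1/L$ for all $j$ and all large $L$. Fix $s>0$ and define

$$\rho_i(\pi)=\limsup_{L\to\infty}\frac{\log E_i[e^{s\tau}]}{\log L},\qquad \rho_i^*=\inf_{\pi\text{ valid}}\rho_i(\pi).$$

A valid family *serves* $H_i$ if $\rho_i(\pi)=\rho_i^*$. It is *simultaneously optimal* if it serves every hypothesis.

Limits of attainable exponents are attainable: given a sequence of valid families, pass from one to the next sufficiently slowly as $L$ grows.

With a single action, a simultaneously optimal family exists for every $s$. Run the $M$ optimal tests, each with parameter $ML$, on the same observations, and follow the first to stop. Any failure of simultaneous optimality is therefore caused by control.

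### D. Lower Bound

Consider a finite set of positive densities $h$ such that each $\log(h/q_j^a)$ has a finite second moment under $h$. An *auxiliary rule* selects $h^{(t)}$ from this set as a function of $A_1,\dots,A_t$ and $L$. Put

$$y_j(t)=\sum_{k\le t}D\big(h^{(k)}\,\|\,q_j^{A_k}\big).$$

*Proposition 2.1:* Fix a valid family $\pi$, an auxiliary rule, and $B,\epsilon>0$. Let $n=\lfloor B\log L\rfloor$. For all large $L$ there is an action sequence of some length $t\le n$ such that:

1. $y_i(t)\ge st-(\rho_i(\pi)+\epsilon)\log L$ for all $i$;
2. if $t<n$, then $y_j(t)\ge(1-\epsilon)\log L$ for all but at most one $j$.

*Proof:* Let $Q$ be the law of the experiment when $X_t$ is drawn from $h^{(t)}$. Let $\tau'=\min\{\tau,n\}$, and let $\Lambda_j$ be the log-likelihood ratio of $Q$ to $P_j$ at time $\tau'$.

Under $Q$, the difference $\Lambda_j-y_j(\tau')$ is a stopped martingale with variance $O(n)$. Its absolute value is therefore at most $(\epsilon/2)\log L$ with probability tending to one.

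Next, $E_Q[e^{s\tau'-\Lambda_i}]=E_i[e^{s\tau'}]\le L^{\rho_i(\pi)+o(1)}$. By Markov's inequality, $s\tau'-\Lambda_i\le(\rho_i(\pi)+\epsilon/2)\log L$ with probability tending to one. Finally, validity gives

$$Q\big(\tau<n,\ d\ne j,\ \Lambda_j\le(1-\epsilon/2)\log L\big)\le L^{-\epsilon/2}.$$

Choose an outcome outside all the exceptional events, and set $t=\tau'$. ■

*Corollary 2.2:* Fix one auxiliary density $h^a$ for each action, with $D(h^a\|q_j^a)>0$ for all $a,j$. For any valid $\pi$ there are reals $N_a\ge0$, with $t=\sum_aN_a>0$, such that the numbers $y_j=\sum_aN_aD(h^a\|q_j^a)$ satisfy

$$y_i\ge st-\rho_i(\pi)\ \text{ for all }i,\qquad y_j\ge1\ \text{ for all but at most one }j.\tag{1}$$

*Proof:* Take $B=1/\min_{a,j}D(h^a\|q_j^a)$. The inequality in part 2 above then also holds when $t=n$ and $L$ is large. Divide the action counts by $\log L$, and take a limit point as $L\to\infty$ and $\epsilon\to0$. ■

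### E. Achievability

We treat stopping and control separately. Let $J$ be a nonempty set of hypotheses.

*Proposition 2.3:* Let $0<\theta_i<s$ for $i\in J$. Suppose that, for some $C,\eta>0$, a deterministic control rule satisfies

$$\int q_i(n)^{\theta_i/s}\,q_{(2)}(n)^{1-\theta_i/s}\le Ce^{-(\theta_i+\eta)n}\qquad(i\in J,\ n\ge0).\tag{2}$$

Then some valid family has $\rho_i(\pi)\le s/\theta_i-1$ for all $i\in J$.

*Proof:* Put $r_i=s/\theta_i-1$ and $L'=2LC|J|/(1-e^{-\eta})$. Define

$$U(n)=L'q_{(2)}(n),\qquad V(n)=\max_{i\in J}\ q_i(n)\,e^{sn}(L')^{-r_i}.$$

Stop at the first time $\tau_0$ at which $U\le V$, and declare a most likely hypothesis. The minimum of two numbers is at most any weighted geometric mean of them, so (2) gives

$$\int\min\{U(n),V(n)\}\le C|J|e^{-\eta n}.$$

On $\{\tau_0=n,\ d\ne j\}$ we have $q_j(n)\le\min\{U(n),V(n)\}/L'$. Summing over $n$ bounds the probability of a wrong declaration by $1/(2L)$. On $\{\tau_0>n\}$ the minimum is $V(n)$, so

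$$P_i(\tau_0>n)\le C|J|(L')^{r_i}e^{-(s+\eta)n}\qquad(i\in J).\tag{3}$$

If the policy has not stopped by time $\lceil(\log L)^2\rceil$, take $O(\log L)$ fresh samples of every action and apply maximum likelihood to them. By (II) and the Chernoff bound, this adds at most $1/(2L)$ to the error. By (3), this branch contributes $o(1)$ to $E_i[e^{s\tau}]$, and the rest contributes $O(L^{r_i})$. ■

Now give each $i\in J$ a level $\theta_i>0$ and a weight $\gamma_i\in(0,1)$. For a probability vector $\omega$ on the pairs $(i,j)$ with $i\in J$ and $j\ne i$, put

$$p(\omega)=\sum\omega_{ij}\big((1-\gamma_i)e_i+\gamma_ie_j\big),\qquad\theta(\omega)=\sum\omega_{ij}\theta_i .$$

*Proposition 2.4:* Suppose that

$$\max_aC_a(p(\omega))>\theta(\omega)\quad\text{for every }\omega.\tag{4}$$

Then there are $C,\eta>0$ and a deterministic control rule such that

$$\int q_i(n)^{1-\gamma_i}q_j(n)^{\gamma_i}\le Ce^{-(\theta_i+\eta)n}\qquad(i\in J,\ j\ne i,\ n\ge0).\tag{5}$$

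If $\gamma_i=1-\theta_i/s$ for all $i\in J$, then (2) follows.

*Proof:* Let $F_{ij}^a=e^{\theta_i}(q_i^a)^{1-\gamma_i}(q_j^a)^{\gamma_i}$. For $\beta>0$ put

$$I_\beta(\omega,a)=\int\Big(\sum\omega_{ij}(F_{ij}^a)^\beta\Big)^{1/\beta}d\mu .$$

The integrand is at most $\max_{ij}F_{ij}^a$, which is integrable. Hence $I_\beta$ is continuous in $\omega$. As $\beta\downarrow0$, power means decrease to the geometric mean, so $I_\beta$ decreases to the continuous function $\exp\{\theta(\omega)-C_a(p(\omega))\}$. Dini's theorem makes the convergence uniform. By (4) and compactness, we can fix $\beta,\eta>0$ with $\min_aI_\beta(\omega,a)\le e^{-\eta}$ for all $\omega$.

Define

$$V_{ij}(n)=e^{\theta_in}q_i(n)^{1-\gamma_i}q_j(n)^{\gamma_i},\qquad\Psi_n=\Big(\sum V_{ij}(n)^\beta\Big)^{1/\beta}.$$

At time $n$, take $\omega_{ij}\propto V_{ij}(n)^\beta$ and choose the first action that minimizes $I_\beta(\omega,a)$. Integrating out the next observation gives $\int\Psi_{n+1}\le e^{-\eta}\int\Psi_n$. Since $V_{ij}\le\Psi$, this proves (5). The last claim follows from $q_{(2)}\le\max_{j\ne i}q_j$. ■

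## III. An Application to Visual Search

Let $W\ge6$ and $K=W-1$. The actions are the $W$ locations, and a location showing image $I_\kappa$ produces density $f_\kappa$. The two laws are distinct.

Write $z_j(a)=1$ if $H_j$ places $I_1$ at location $a$, and $z_j(a)=0$ otherwise. The hypotheses of *type 1* have $z_i=e_i$, and those of *type 2* have $z_{W+i}=\mathbf 1-e_i$, for $1\le i\le W$.

The function $c(x)=-\log\int f_1^xf_2^{1-x}d\mu$ is strictly concave and continuously differentiable on $[0,1]$. It vanishes at both ends, with $c'(0)=D(f_2\|f_1)$ and $c'(1)=-D(f_1\|f_2)$. Define tilted densities and tangent lines by

$$h_x=e^{c(x)}f_1^xf_2^{1-x},\qquad\ell_x(y)=c(x)+(y-x)c'(x).$$

Since $h_x\le e^{c(x)}(f_1+f_2)$, these densities may be used in Section II-D. The mean of $\log(f_1/f_2)$ under $h_x$ is $-c'(x)$. Direct calculation gives

$$D(h_x\|q_j^a)=\ell_x(z_j(a)),\qquad C_a(p)=c\Big(\sum_jp_jz_j(a)\Big).\tag{6}$$

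For $0<\sigma<\max c$, write $\{x:c(x)\ge\sigma\}=[u_1(\sigma),\,1-u_2(\sigma)]$. Each $u_\kappa$ is continuous, convex and strictly increasing, and $u_\kappa(\sigma)/\sigma$ is strictly increasing. Put

$$g_1=\frac{Ku_1+(K-2)\min\{u_2,Ku_1\}}{K-1},$$

and define $g_2$ by exchanging the subscripts. Both functions are strictly increasing and at most $2\max\{u_1,u_2\}$. Also $g_1\ge g_2$ wherever $u_1\ge u_2$, and $g_2\ge g_1$ wherever $u_2\ge u_1$.

Label the images so that $c(1/W)\le c(1-1/W)$, and define

$$\sigma_c=c(1/W),\qquad s_c=\frac{\sigma_c}{1-g_1(\sigma_c)},\tag{7}$$

$$\sigma_0=\min\{c(1/4),c(3/4)\},\qquad s_0=\min_\kappa\frac{\sigma_0}{1-g_\kappa(\sigma_0)}.$$

At $\sigma_c$ we have $u_2\le u_1=1/W$. At $\sigma_0>\sigma_c$ we have $\max\{u_1,u_2\}=1/4$.

The next lemma describes the ways in which (4) can fail.

*Lemma 3.1:* Let $x=\sum_jp_jz_j$, and suppose that $c(x_a)\le\sigma$ for all $a$, where $0<\sigma<\max c$. Put $z(a)=0$ if $x_a\le u_1(\sigma)$, and $z(a)=1$ if $x_a\ge1-u_2(\sigma)$.

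1. If $z=z_i$ with $i$ of type $\kappa$, then $1-p_i\le g_\kappa(\sigma)$.
2. If $\sigma<\sigma_0$, then $z$ is $\mathbf 0$, $\mathbf 1$, or one of the $z_i$.

*Proof:* For part 1, take $i$ of type 1; the other case is symmetric. Let $\alpha$ be the mass of the hypotheses that differ from $H_i$ at location $i$, and let $\beta=1-p_i-\alpha$. Then $\alpha\le u_2$. Among the other $K$ locations, each hypothesis counted in $\alpha$ differs from $H_i$ at least once, and each counted in $\beta$ differs $K-1$ times. Thus $\alpha+(K-1)\beta\le Ku_1$. These two inequalities give $\alpha+\beta\le g_1$.

For part 2, any other $z$ has two ones and two zeros. Every $z_j$ disagrees with $z$ at one or more of these four locations. The four values $|x_a-z(a)|$ therefore sum to at least one, although each is below $1/4$. ■

We first count the hypotheses that one family can serve. For $0<s<s_0$, let $\sigma_\kappa\in(0,\sigma_0)$ be the unique solution of $\sigma=s(1-g_\kappa(\sigma))$. Put

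$$\xi_\kappa=u_\kappa(\sigma_\kappa),\qquad k_\kappa=\Big\lfloor\frac{\sigma_\kappa}{s\,\xi_\kappa}\Big\rfloor .$$

Since $\sigma_\kappa/s>1/2$ and $\xi_\kappa<1/4$, we have $k_\kappa\ge2$.

*Theorem 3.2:* Let $0<s<s_0$.

1. If $i$ has type $\kappa$, then $\rho_i^*=s/\sigma_\kappa-1<1$.
2. One family serves every member of a set $J$ provided that, for each $\kappa$, either $\xi_\kappa\le1/W$ or $J$ has at most $k_\kappa$ members of type $\kappa$.
3. If $\xi_\kappa>1/(W-1)$, no family serves more than $k_\kappa$ hypotheses of type $\kappa$.

*Proof:* The labeling convention is not used here, so each argument for type 1 also covers type 2.

*Lower bound in part 1.* Let $i$ have type 1, and evaluate $u_1,u_2,g_1$ at $\sigma_1$. Put $\alpha=\min\{u_2,Ku_1\}$ and $\beta=(Ku_1-\alpha)/(K-1)$, so that $\alpha+\beta=g_1$. Let $p$ give mass $1-g_1$ to $i$. Spread mass $\alpha$ evenly over the other hypotheses of type 1, and mass $\beta$ evenly over those of type 2 other than $W+i$.

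Then $x=\sum p_jz_j$ has $x_i=1-\alpha$ and $x_a=u_1$ for $a\ne i$. Apply Corollary 2.2 with $h^a=h_{x_a}$. Since $c'(x_i)<0<c'(x_a)$ for $a\neq i$, (6) shows that $y_i$ is the smallest of the $y_j$. Hence $y_j\ge1$ for all $j\ne i$, and

$$\sigma_1t\ge\sum_aN_ac(x_a)=\sum_jp_jy_j\ge(1-g_1)(st-\rho_i(\pi))+g_1 .$$

As $s(1-g_1)=\sigma_1$, we get $\rho_i(\pi)\ge g_1/(1-g_1)=s/\sigma_1-1$.

*Part 2 and the upper bound in part 1.* Give each member of $J$ of type $\kappa$ a level $\theta_\kappa$ slightly below $\sigma_\kappa$, and the weight $\gamma_\kappa=1-\theta_\kappa/s$. In this step, subscripts on $\theta$ and $\gamma$ denote types. We have $g_\kappa(\sigma_\kappa)<\gamma_\kappa<1/2$.

Suppose (4) fails at $\omega$. Let $\omega_\kappa$ be the mass of the pairs whose first entry has type $\kappa$. Apply Lemma 3.1 to $p(\omega)$ at the level $\theta=\omega_1\theta_1+\omega_2\theta_2$. Up to exchanging types, there are two cases.

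Suppose first that $z=z_i$ with $i$ of type 1. By construction, $1-p_i\ge\omega_1\gamma_1+\omega_2/2$. We claim that

$$g_1(\omega_1\sigma_1+\omega_2\sigma_2)\le\omega_1g_1(\sigma_1)+\omega_2/2.\tag{8}$$

If $\sigma_2\le\sigma_1$, this follows from monotonicity. Otherwise

$$g_2(\sigma_1)<g_2(\sigma_2)=1-\sigma_2/s<g_1(\sigma_1),$$

so $u_1>u_2$ at $\sigma_1$. The convex function $(Ku_1+(K-2)u_2)/(K-1)$ dominates $g_1$, equals it at $\sigma_1$, and is at most $1/2$ at $\sigma_2$. This proves (8). It follows that $g_1(\theta)<1-p_i$, contrary to Lemma 3.1.

Suppose next that $z=\mathbf 0$. By convexity of $u_1$,

$$x_a\le\omega_1u_1(\theta_1)+\omega_2/4\quad\text{for all }a.\tag{9}$$

The average of $x_a$ over all locations is at least $\omega_1/W+\omega_2K/(2W)$. If $\xi_1\le1/W$, this contradicts (9). Otherwise choose $k$ locations, with $2\le k\le k_1$, that include the odd locations of the type 1 members of $J$. The average of $x_a$ over them is at least

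$$\omega_1\frac{\theta_1}{sk}+\omega_2(1-\gamma_2)\Big(1-\frac1k\Big).$$

Here $\theta_1/(sk)\ge\theta_1\xi_1/\sigma_1>u_1(\theta_1)$, and the coefficient of $\omega_2$ exceeds $1/4$. This again contradicts (9).

Thus (4) holds. Apply Propositions 2.4 and 2.3 and let $\theta_\kappa\uparrow\sigma_\kappa$. The resulting family meets the lower bound at every member of $J$. Taking $J$ to be a singleton completes part 1.

*Part 3.* Suppose $\pi$ serves $k>k_1$ hypotheses of type 1. Put $g=g_1(\sigma_1)$ and $x=\max\{(1-g)/k,\,1/K\}$, so that $x<\xi_1$. Apply Corollary 2.2 with $h^a=h_x$ for every $a$. For $j\le W$,

$$y_j=t\,\ell_x(0)+c'(x)N_j,\qquad c'(x)>0.$$

Give mass $(1-g)/k$ to each of the $k$ served hypotheses. Distribute a further mass $g$ among $K$ hypotheses of type 1 that have $y_j\ge1$, keeping every total at most $x$. There is room for this because $Kx-(1-g)\ge g$. The resulting probability vector $p$ satisfies

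$$t\,c(x)\ge\sum_jp_jy_j\ge(1-g)\Big(st-\frac g{1-g}\Big)+g=\sigma_1t .$$

Hence $c(x)\ge\sigma_1$, contradicting $x<\xi_1$. ■

Fix $s<\sigma_0$. Then $\xi_\kappa\ge u_\kappa(s/2)$, which does not depend on $W$. For large $W$, a set can therefore be served if and only if it has at most $k_\kappa$ members of each type $\kappa$. Concavity gives $k_1\le D(f_2\|f_1)/s$ and $k_2\le D(f_1\|f_2)/s$.

For type 1, the ratio $s/\rho_i^*$ is the neuronal metric of [2, Th. 3.1] with $D(f_2\|f_1)$ replaced by $\sigma_1/u_1(\sigma_1)$ and $D(f_1\|f_2)$ by $\sigma_1/u_2(\sigma_1)$. It tends to that metric as $s\downarrow0$.

We next find the cost of protecting all hypotheses.

*Theorem 3.3:* For $s_c\le s\le W\sigma_c$, every valid family satisfies

$$\max_{i\le W}\rho_i(\pi)\ge s/\sigma_c-1 .$$

For every $s\ge s_c$, some valid family has $\rho_i(\pi)\le s/\sigma_c-1$ for all $2W$ hypotheses.

*Proof:* Apply Corollary 2.2 with $h^a=h_{1/W}$. By (6), $\sum_{j\le W}y_j=W\sigma_ct$. The least $y$ of these $W$ numbers therefore satisfies both $y\le\sigma_ct$ and, by (1), $y\le W\sigma_ct-K$. Average these inequalities, with weight $(s/\sigma_c-1)/K\in[0,1]$ on the second. This gives $y\le st-(s/\sigma_c-1)$, and (1) yields the lower bound.

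For the upper bound, give all hypotheses a level $\theta<\sigma_c$ and the weight $\gamma=\min\{1-\theta/s,\,1/2\}$. For every $\omega$, $i$ and $\kappa$,

$$1-p_i(\omega)\ge\gamma>g_1(\sigma_c)>g_\kappa(\theta).$$

Also, the average of the $x_a$ lies in $[1/W,1-1/W]$, whereas $u_\kappa(\theta)<1/W$. Every alternative in Lemma 3.1 is excluded, so (4) holds.

If $\gamma=1-\theta/s$, Proposition 2.4 gives (2). Otherwise $\theta/s<1/2$, and (2) follows from (5) and

$$q_i^{\theta/s}q_{(2)}^{1-\theta/s}\le\max_{j\ne k}\sqrt{q_jq_k}.$$

Apply Proposition 2.3 and let $\theta\uparrow\sigma_c$. ■

Larger rates need different arguments. The function $Ku_1+u_2$ is at most one at $\sigma_c$ and exceeds one near $\max c$. Let $\sigma_*\ge\sigma_c$ be the level at which it equals one. Put $u_*=u_1(\sigma_*)$ and $v_*=Ku_*$. Then

$$c(u_*)=c(v_*)=\sigma_*,\qquad1-v_*\le1/W\le u_*,\qquad c'(v_*)<0<c'(u_*).$$

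The two conditions mentioned in the introduction are these.

(A) $c\big(1-\tfrac1{4K}\big)\le c\big(\tfrac14\big)$.

(B) $c(y)\le\ell_{v_*}(1-y)$ for all $y\in[0,1]$.

*Proposition 3.4:* Under (B), every valid family satisfies $\max_{i\le W}\rho_i(\pi)\ge s/\sigma_*-1$.

*Proof:* Write $u=u_*$ and $v=v_*$. Let $x^\circ$ maximize $c(y)-\ell_v(1-y)$ on $[0,1]$. First-order optimality and (B) give $\ell_{x^\circ}(y)\le\ell_v(1-y)$ on $[0,1]$.

We construct an auxiliary rule for horizon $n$. Begin with $h_u$ at every location. At time $t$, let $a$ and $b$ be the least and second least visited locations, with counts $N_a\le N_b$. Put

$$F_a=y_a(t)+(n-t)\ell_v(0),\qquad F_b=y_b(t)+(n-t)\ell_v(1).$$

Since $(1-v)N_a+vN_b\le u(N_a+KN_b)\le ut$, we have

$$(1-v)F_a+vF_b\le t\,\ell_u(u)+(n-t)\ell_v(v)=\sigma_*n .$$

The difference $F_b-F_a=c'(u)(N_b-N_a)+(n-t)c'(v)$ is negative at $t=0$, is nonnegative at $t=n$, and has bounded increments. When it first becomes nonnegative, both $F_a$ and $F_b$ are thus at most $\sigma_*n+O(1)$.

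At that time freeze $a$ and $b$. From then on use $h_v$ at $b$, $h_{x^\circ}$ at $a$, and $f_2$ elsewhere. By (6), each step adds at most $\ell_v(0)$ to $y_a$ and at most $\ell_v(1)$ to $y_b$. So every action sequence leaves two hypotheses of type 1 with $y_j(n)\le\sigma_*n+O(1)$.

Apply Proposition 2.1 with $B=(1-2\epsilon)/\sigma_*$. The $y_j$ are nondecreasing, so its second conclusion forces $t=n$. Its first conclusion then gives $\max_{i\le W}\rho_i(\pi)+\epsilon\ge(s-\sigma_*)B$. Let $\epsilon\downarrow0$. ■

*Proposition 3.5:* If $s\ge W\sigma_c$, then $\rho_1^*<s/\sigma_*-1$.

*Proof:* Concavity gives $\sigma_*/u_*\le W\sigma_c\le s$, so $\sigma_*/s\le u_*$. Choose $0<\epsilon\le\sigma_*/s$ with $v_*(1+\epsilon)\le1$. Put $u=u_*+\zeta$ and $v=v_*-\zeta$. For small $\zeta>0$ we have $1-v\le u<1/2<v$ and

$$u(K+\epsilon)\le v(1+\epsilon),\tag{10}$$

because (10) is strict at $\zeta=0$. Let $\sigma=\min\{c(u),c(v)\}>\sigma_*$. Choose $\theta\in(\sigma_*,\sigma)$ such that $p=\theta/s\le u$. It suffices to prove (2) for $J=\{1\}$ at level $\theta$.

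*The control rule.* Never visit location $W$. Attach to each $b\le K$ an independent sequence of observations, and let $S_b[k]$ be the sum of $\log(f_1/f_2)$ over its first $k$ terms. Let $N_b$ count the visits to $b$, and write $S_b=S_b[N_b]$. Put $w_1=1+\epsilon$ and $w_b=1$ for $b>1$. Always visit the first location that minimizes the index $|S_b|/w_b$.

Fix a time $n$, and let $a$ have the least index at that time. Let $\Gamma$ be the largest value of the least index over times $0,\dots,n$. Put $N_b'=\max\{N_b-1,0\}$. Three facts follow from the rule.

- $|S_b[N_b']|\le w_b\Gamma$ for all $b$, because a location is visited only when its index is least.
- $|S_b|\ge w_b\Gamma$ for $b\ne a$, because the second smallest index never decreases.
- $|S_a[k]|\ge w_a\Gamma$ for some $k\le N_a$, by the definition of $\Gamma$. Fix the first such $k$.

Put $m=|S_a|$, $\delta=w_a\Gamma-m\ge0$, and $G=(1+\epsilon)\Gamma-\delta\ge0$.

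*Reduction to a pathwise inequality.* For $b\le K$, let $z(b)=1$ if $S_b>0$ and $z(b)=0$ otherwise. Let $\Lambda_j$ be the sum of $|S_b|$ over the locations $b\le K$ where $z_j$ and $z$ differ. This is the log-likelihood ratio of the display $z$ to $H_j$. Let $\Lambda_{(2)}$ be the second smallest $\Lambda_j$, and put $\Lambda=p\Lambda_1+(1-p)\Lambda_{(2)}$. Writing $E_z$ for expectation under display $z$,

$$\int q_1(n)^pq_{(2)}(n)^{1-p}=\sum_{z\in\{0,1\}^K}E_z\big[e^{-\Lambda};\ \text{the sign pattern is }z\big].\tag{11}$$

Set $x_b=u$ if $z(b)=0$, and $x_b=v$ otherwise. Set $(x,x')=(u,v)$ if $S_a[k]\le0$, and $(x,x')=(v,u)$ otherwise. Define

$$Y=\sum_{b\ne a}(x_b-z(b))S_b[N_b']+(x-z(a))S_a[k]+(x'-z(a))\big(S_a-S_a[k]\big).$$

We will show that $\Lambda+Y\ge0$.

Write $\beta_b=|x_b-z(b)|$, which is $u$ or $1-v$. The last two terms of $Y$ sum to $(v-u)|S_a[k]|+(x'-z(a))S_a$, and $|x'-z(a)|\le v-u+\beta_a$. Therefore

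$$Y\ge-\Gamma\sum_{b\ne a}\beta_bw_b+(v-u)w_a\Gamma-(v-u+\beta_a)m .$$

Rearranging and using (10),

$$Y\ge-vG+(u+v-1)\sum_{b:\,z(b)=1}\min\{|S_b|,w_b\Gamma\}\ge-vG.\tag{12}$$

*Case 1: $z$ agrees with $z_1$ on $1,\dots,K$.* Here $\min\{|S_1|,w_1\Gamma\}\ge G$, so (12) gives $Y\ge-(1-u)G$. Every other hypothesis differs from $z$ at location 1 or at $K-2\ge3$ or more locations. Hence $\Lambda_{(2)}\ge\min\{|S_1|,2\Gamma\}\ge G$. Thus $\Lambda\ge(1-p)G\ge(1-u)G$.

*Case 2: $z$ does not agree with $z_1$.* Put $m'=\min\{m,\Gamma\}$. The hypotheses have distinct patterns on $1,\dots,K$, so both $\Lambda_1$ and $\Lambda_{(2)}$ are at least $m'$. If $a=1$ and $m\le\Gamma$, then $\Lambda\ge m=G$, which suffices.

Otherwise one of $\Lambda_1,\Lambda_{(2)}$ is at least $\Gamma$. This is immediate if $m>\Gamma$. If $a\ne1$ and $z$ differs from $z_1$ outside $a$, then $\Lambda_1\ge\Gamma$. If $a\neq1$ and they agree outside $a$, then every other hypothesis differs from $z$ outside $a$, so $\Lambda_{(2)}\ge\Gamma$. Since $p<1/2$,

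$$\Lambda\ge p\Gamma+(1-p)m'\ge v(\epsilon\Gamma+m')\ge vG .$$

The middle inequality is affine in $m'\in[0,\Gamma]$. It holds at the endpoints because $p\ge\epsilon$ and $v(1+\epsilon)\le1$.

*Conclusion.* We may now replace $e^{-\Lambda}$ by $e^Y$ in (11) to obtain an upper bound. For fixed values of $z$, $a$, $k$, the counts and $(x,x')$, the expression $Y$ is a sum of at least $n-K$ independent terms. The exponential of each has $E_z$-mean $e^{-c(u)}$ or $e^{-c(v)}$. Summing over these values bounds (11) by

$$2^{K+1}K(n+1)^Ke^{-\sigma(n-K)} .$$

As $\sigma>\theta$, (2) holds. Hence $\rho_1^*\le s/\theta-1<s/\sigma_*-1$. ■

We can now locate the limit of simultaneous optimality.

*Theorem 3.6:* Let $W\ge6$, and let $s_c$ be given by (7).

1. Under (A), a simultaneously optimal family exists for $0<s\le s_c$.
2. No such family exists for $s_c<s<W\sigma_c$.
3. Under (B), no such family exists for $s\ge W\sigma_c$.

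*Proof:* For part 1, we first show that $s_c<s_0$. By monotonicity it suffices to prove $g_2(\sigma_0)\ge g_1(\sigma_c)$. This is clear if $u_2(\sigma_0)\ge u_1(\sigma_0)$. Otherwise $u_1(\sigma_0)=1/4$, and (A) gives $u_2(\sigma_0)\ge1/(4K)$. Since $K\ge5$,

$$(K-1)g_2(\sigma_0)\ge(K-2)u_2(\sigma_0)+\frac1{2K}+\frac{K-2}4\ge(K-2)u_2(\sigma_c)+\frac KW=(K-1)g_1(\sigma_c).$$

Now let $s\le s_c$. Then $\sigma_1\le\sigma_c$, so $\xi_1\le1/W$. If $\xi_2>1/W$, then $\sigma_2>\sigma_c$, and both $u_1(\sigma_2)$ and $u_2(\sigma_2)$ exceed $1/W$. This would give $g_2(\sigma_2)\ge2/W\ge g_1(\sigma_c)$, and hence $s>s_c$. So $\xi_2\le1/W$, and Theorem 3.2 applies with $J$ equal to the set of all hypotheses.

For part 2, the inequalities

$$\max\{u_1(\theta),u_2(\theta)\}<\theta/s<1-g_1(\theta)$$

hold at $\theta=\sigma_c$. They therefore hold for some $\theta>\sigma_c$. Take $J=\{1\}$ with level $\theta$ and weight $1-\theta/s$, so that $p_1(\omega)=\theta/s$ for every $\omega$.

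Suppose (4) fails, and let $z$ be as in Lemma 3.1. At any location where $z$ and $z_1$ differ, $|x_a-z(a)|\ge\theta/s$, which the left inequality forbids. The right inequality rules out $z=z_1$. So (4) holds, and

$$\rho_1^*\le s/\theta-1<s/\sigma_c-1 .$$

All hypotheses of type 1 have the same optimum by symmetry. By Theorem 3.3, no family serves all of them.

Part 3 follows in the same way from Propositions 3.4 and 3.5. ■

*d) Poisson and Gaussian Observations:* Call the image pair *symmetric* if $c(x)=c(1-x)$. Then (A) is immediate, and (B) holds because $\ell_{v_*}(1-y)\ge c(1-y)$. We also have $u_1=u_2$, $g_\kappa=2u_1$ and $\sigma_*=\sigma_c$. Thus, for every $W\ge6$, simultaneous optimality is possible exactly when

$$s\le\frac W{W-2}\,c(1/W).$$

By Theorem 3.3 and Proposition 3.4, the minimax exponent is $s/c(1/W)-1$ at every larger rate.

For example, two Gaussian laws with a common variance and relative entropy $D$ have $c(x)=Dx(1-x)$. Take $W=6$, as in [1]. All twelve hypotheses can be served if and only if $s\le5D/24$. For $4D/15<s<3D/8$, the largest number that can be served is four, two of each type.

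The neuronal model of [2] has slots of length $T$ and independent Poisson spike trains with rate vectors $R_1$ and $R_2$. If these are distinct and positive, then

$$c(x)=T\sum_k\big[xR_1(k)+(1-x)R_2(k)-R_1(k)^xR_2(k)^{1-x}\big].$$

Condition (A) holds for large $W$ because $c(1)=0$.

For (B), analyticity shows that $c(1-y)-c(y)$ either vanishes identically or has a fixed sign on some interval $(0,\delta]$. For large $W$, our labeling makes it nonnegative there. This gives (B) on $[0,\delta]$, and also $-c'(1)\ge c'(0)$. As $W\to\infty$ we have $v_*\to1$, so $\ell_{v_*}(1-y)$ tends uniformly to $-c'(1)y$. On $[\delta,1]$ this limit is at least $c'(0)y>c(y)$. Hence (B) holds for large $W$.

For every such pair of firing-rate vectors and all large $W$, simultaneous optimality is therefore possible if and only if $s\le s_c$, where

$$s_c\sim\frac{\min\{D(f_1\|f_2),\,D(f_2\|f_1)\}}{W}.$$

We have not determined whether (A) and (B) can be removed from Theorem 3.6. The exact count in Theorem 3.2 also remains open in the band $1/W<\xi_\kappa\le1/(W-1)$.
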